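# The Cost of Removing Cycles from Abstract Dialectical Frameworks with Many Parents or Many Truth Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In an abstract dialectical framework (ADF), a strongly admissible interpretation justifies its truth values without circular reasoning, even when the links form cycles. We ask how large an acyclic ADF must be to reach the same verdict for every assignment of truth values to the premises. Unfolding turns $n$ non-premise arguments into $n^2$. We show that this is essentially optimal in two settings. With two truth values, and polynomially many premises and parents, $\Omega(n^2/\log^2 n)$ non-premise arguments can be necessary if the in-degree may grow by only a constant factor. With in-degree two on both sides and at least $2^{n^4}$ truth values, the worst-case cost is $\Theta(n^2)$, all arguments counted. The lower bounds are unconditional and allow arbitrary acceptance conditions. They hold for frameworks whose grounded interpretation always decides every argument. The hard acceptance conditions are found by counting and are not explicit.

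## 1 Introduction

Formal argumentation studies which claims survive when the reasons for and against them are weighed. Dung's frameworks [1] record only attacks. Abstract dialectical frameworks (ADFs) [2, 3] let an argument depend on its parents through any Boolean condition, and weighted ADFs [4] allow more than two truth values. Much of the difficulty in these formalisms comes from cycles, since a finite acyclic framework can be evaluated one argument at a time.

Strong admissibility isolates the reasoning that stays non-circular when cycles are present. For Dung's frameworks it is due to Baroni and Giacomin [5] and was developed by Caminada and Dunne [6]. Keshavarzi Zafarghandi, Verbrugge and Verheij [7] extended it to ADFs and proved that the resulting interpretations form a lattice whose top is the grounded interpretation. Its decision problems were classified in [8].

A strongly admissible interpretation comes with an order in which each value follows from earlier ones. That order may change when the premises change. This raises the question: 'If every verdict of a framework has a non-circular justification, can the framework itself be made acyclic at small cost?' One can always make a copy of the framework for each stage of the grounded construction, as Dvořák and Woltran do for Dung's frameworks [9]. This squares the number of arguments.

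The same question has a long history in switching theory, where a circuit with feedback is called *combinational* if its inputs always force all its values (see [10]). Kautz [11] showed that feedback can save gates. Rivest [12] obtained a saving that tends to a factor $3/2$, and Riedel and Bruck [13] reached a factor $2$ with gates of larger fan-in. We know of no earlier unbounded separation between combinational circuits and acyclic circuits with arbitrary gates. A quadratic upper bound for a related cyclic model appears in [14]. Heath's simulation of random access machines by cyclic circuits [15] suggests a large gap but does not prove one. Eppstein [16] proves nearly tight bounds for shortest-path computations that repeat prescribed steps in a fixed order. An acyclic ADF, however, need not imitate any step of the ADF that it replaces.

We prove that the quadratic cost is essentially unavoidable in two settings. Call an argument *derived* if it is not a premise.

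- **Two truth values (Theorem 1).** There is a combinational ADF with at most $n$ derived arguments and $n^5$ premises for which every acyclic replacement, of in-degree at most a constant times larger, has $\Omega(n^2/\log^2 n)$ derived arguments. Premises are not counted here, as is usual for circuits with large fan-in [17].
- **Two parents (Theorem 2).** Over any finite set of at least $2^{n^4}$ truth values, there is a combinational ADF of in-degree two with at most $n$ arguments in total for which every acyclic replacement, of in-degree two and over the same values, has $\Omega(n^2)$ arguments. This is tight up to a constant factor.

The bounds also hold if the replacement may keep strongly connected components of size $cn/\log n$ and $cn$, respectively, for a small constant $c>0$. In the second setting, shrinking the largest component by a constant factor can therefore cost as much as removing all cycles.

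The first proof adapts round elimination for pointer chasing [18]. The second combines the distinction between heavy and light probes of Katz and Trevisan [19], cell sampling [20], and compression of a random table in the style of Gennaro and Trevisan [21]. It also uses the depth-first search method for long paths from [22].

Section 2 fixes the background. Section 3 defines the problem and proves the upper bound, followed by the two lower bounds. Section 4 states what remains open.

## 2 Formal Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms have base 2.

### 2.1 Abstract Dialectical Frameworks

Let $V$ be a finite set of at least two truth values, and let $\mathbf u\notin V$ stand for 'undecided'.

**Definition 1.** A *$V$-valued ADF* consists of a finite set of arguments, a set of directed links between them, and an acceptance condition $\varphi_a:V^{\mathit{par}(a)}\to V$ for each argument $a$. Here $\mathit{par}(a)$ is the set of arguments with a link to $a$. The *in-degree* is $\max_a|\mathit{par}(a)|$.

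For $V=\{\mathbf t,\mathbf f\}$, which we identify with $\{1,0\}$, these are ordinary ADFs. For larger $V$ they are weighted ADFs [4] with the flat information ordering.

An *interpretation* maps arguments to $V\cup\{\mathbf u\}$. It *decides* the arguments that it maps into $V$, and it is *total* if it decides all of them. We write $v\le_i v'$ if $v'$ agrees with $v$ on every argument that $v$ decides.

**Definition 2.** For $\alpha\in(V\cup\{\mathbf u\})^{\mathit{par}(a)}$, put $\hat\varphi_a(\alpha)=z$ if $\varphi_a$ has the value $z$ on every total extension of $\alpha$, and $\hat\varphi_a(\alpha)=\mathbf u$ if there is no such $z$. The *characteristic operator* of $D$ is given by
$$\Gamma_D(v)(a)=\hat\varphi_a(v|_{\mathit{par}(a)}).$$
It is monotone, and its least fixed point is the *grounded interpretation* $\mathit{grd}(D)$.

### 2.2 Strong Admissibility

We use a sequential formulation that makes sense for every $V$.

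**Definition 3.** An interpretation $v$ is *strongly admissible* if the arguments it decides can be listed as $a_1,\dots,a_p$ so that $\Gamma_D(v_{<j})(a_j)=v(a_j)$ for every $j$. Here $v_{<j}$ agrees with $v$ on $a_1,\dots,a_{j-1}$ and is $\mathbf u$ elsewhere.

Induction along the list gives $v\le_i\mathit{grd}(D)$. The interpretation $\mathit{grd}(D)$ is itself strongly admissible: list its arguments in the order in which iteration of $\Gamma_D$ decides them. Thus $\mathit{grd}(D)$ is the greatest strongly admissible interpretation. We use only this property, which is proved in [7] for the recursive definition given there.

## 3 The Removal of Cycles from ADFs

We first say what a replacement must preserve.

**Definition 4.** An *ADF with premises* has a set $X$ of parentless arguments, the *premises*, whose conditions are left open. The other arguments are *derived*, and one of them is the *claim*. A *case* $x\in V^X$ gives each premise a constant condition and so turns $D$ into an ADF $D_x$.

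- $D$ *computes* $f:V^X\to V$ if, for every case $x$, some strongly admissible interpretation of $D_x$ gives the claim the value $f(x)$.
- $D$ is *combinational* if $\mathit{grd}(D_x)$ is total for every case $x$.
- The *component size* of $D$ is the largest number of arguments in a strongly connected component of its links.

Acyclic ADFs are combinational and have component size 1. In a combinational ADF, $\mathit{grd}(D_x)$ is the only fixed point of the characteristic operator. The grounded, complete and preferred semantics therefore agree on it.

**Example 1.** Take premises $x,y,p$ and derived arguments $a,b$ with
$$\varphi_a:\ x\wedge(p\vee\neg b),\qquad \varphi_b:\ y\wedge(\neg p\vee\neg a).$$
The two arguments attack each other, and $p$ says which has priority. Suppose that $x$ and $y$ are true. If $p$ is true, a justification must accept $a$ before it denies $b$. If $p$ is false, it must accept $b$ before it denies $a$. This ADF is combinational, but no single order serves all cases.

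The upper bound follows the sequence of strongly admissible interpretations used in [7].

**Proposition 1.** *If an ADF with $n$ derived arguments computes $f$, then so does an acyclic ADF with $n^2$ derived arguments and no larger in-degree.*

*Proof.* Make $n$ layers, each containing a copy of every derived argument. A copy reads its premises directly and its derived parents from the previous layer. In the first layer, a fixed truth value takes the place of the derived parents.

Fix a case $x$. Let $v_0$ agree with $x$ on the premises and be $\mathbf u$ elsewhere, and put $v_j=\Gamma_{D_x}(v_{j-1})$. This sequence increases and reaches $\mathit{grd}(D_x)$ within $n$ steps. By induction and monotonicity, the values of layer $j$ together with $x$ form a total extension of $v_j$. The last copy of the claim therefore has the value $f(x)$. ∎

Both lower bounds use the following way of evaluating an ADF with small components.

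**Lemma 1.** *Let $E$ have component size at most $h$ and at most $mh$ derived arguments. Its derived arguments can be divided into* windows *$W_1,\dots,W_m$, each of size at most $2h$, so that the following* run *produces $\mathit{grd}(E_x)$ for every case $x$.*

*Start with $x$ on the premises and $\mathbf u$ elsewhere. For $j=1,\dots,m$, sweep $|W_j|$ times through $W_j$ in a fixed order. At each argument $g$, evaluate $\hat\varphi_g$ on the current values of its parents and store the result at $g$.*

*The run has at most $2mh^2$ evaluations, and their order does not depend on $x$.*

*Proof.* Add components to the current window in topological order, and close it once it has at least $h$ arguments. This gives at most $m$ windows, which we pad with empty ones. No link leads to an earlier window.

Throughout the run, monotonicity preserves $v\le_i\Gamma_{E_x}(v)$ and $v\le_i\mathit{grd}(E_x)$. A sweep either decides a new argument or finds its window stable. So $W_j$ is stable after $|W_j|$ sweeps, and later windows do not affect it. The result is a fixed point below the least one. Finally, $\sum_j|W_j|^2\le 2h\cdot mh$. ∎

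### 3.1 With Two Truth Values and Many Parents the Cost Is Nearly Quadratic

The hard ADF passes a short word through a series of blocks of premises, in an order chosen by the case. We show that, for a suitable order, each window of a replacement can advance the word by only one block.

Let $k$ be large, and put
$$m=\lfloor k/8\rfloor,\quad r=k^4,\quad \ell=\lceil 6\log k\rceil,\quad Y=\{0,1\}^{\ell},\quad w=|Y|,\quad \delta=\frac1{2k}.$$
Let $\mathcal T$ be the set of strings over $\{0,1,\mathbf u\}$ of length at most $k^3$. A *large subcube* is a subset of $\{0,1\}^r$ obtained by setting at most $r/4$ coordinates to 0.

**Definition 5.** A *guesser* assigns to each $(\zeta,\tau,y)\in\{0,1\}^r\times\mathcal T\times Y$ a set $H(\zeta,\tau,y)\subseteq Y$ of size at most $w/2$. It is *simple* if a fixed universal machine computes it from a program of fewer than $2^{3r/4}$ bits. Running time is unrestricted.

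Lemma 2 provides a function that simple guessers cannot predict.

**Lemma 2.** *For large $k$ there is a function $F:\{0,1\}^r\times Y\to Y$ with the following property. For every large subcube $Q$ and every simple guesser $H$, all but at most $\delta|Q|$ points $\zeta\in Q$ satisfy*
$$|\{y:F(\zeta,y)\in H(\zeta,\tau,y)\}|\le(\tfrac12+\delta)w\qquad\text{for all }\tau\in\mathcal T.\tag{1}$$

*Proof.* Choose $F$ uniformly, and fix $Q$ and $H$. By Hoeffding's inequality, a given $\zeta$ violates (1) with probability at most
$$|\mathcal T|e^{-2\delta^2w}\le 3^{k^3+1}e^{-k^4/2}\le2^{-k^3}.$$
These events are independent for different $\zeta$. More than $\delta|Q|$ of them occur with probability at most
$$2^{|Q|}\,2^{-k^3\delta|Q|}\le 2^{-3|Q|}\le2^{-3\cdot2^{3r/4}}.$$
There are at most $2^r$ large subcubes and at most $2^{2^{3r/4}+1}$ simple guessers. A union bound finishes the proof. ∎

Fix such an $F$.

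**Definition 6.** The premises of the two-valued ADF $D_k$ are:

- $k$ *blocks* $x_1,\dots,x_k$ of $r$ premises each;
- $\ell$ premises forming a word $y_0\in Y$;
- $k\lceil\log k\rceil$ premises naming a permutation $\pi$ of $[k]$ through a fixed surjection.

For each $a\in[k]$ there are $\ell$ derived arguments, forming a word $z_a$. Their parents are the premises in $x_a$, $y_0$ and $\pi$, and the arguments in $z_b$ for $b\ne a$. Their conditions say, bit by bit, that
$$z_a=\begin{cases}F(x_a,y_0)&\text{if }a=\pi(1),\\ F(x_a,z_{\pi(j-1)})&\text{if }a=\pi(j)\text{ with }j>1.\end{cases}$$
The claim reads $\pi$ and all $z_a$, and takes the first bit of $z_{\pi(m)}$.

Once the premises are decided, the words $z_{\pi(1)},z_{\pi(2)},\dots$ are decided in turn. So $D_k$ is combinational. It has $k\ell+1$ derived arguments and in-degree at most $2r$.

Fix a constant $\kappa\ge1$. Put $\eta=1/(64\kappa^2)$ and $h=\lfloor\eta k\rfloor$. For the next two lemmas, let $E$ be a two-valued ADF with the same premises, in-degree at most $2\kappa r$, component size at most $h$, and at most $mh$ derived arguments. Take its windows from Lemma 1. Its run has at most $k^3$ evaluations.

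An argument of $E$ *owns* a block if more than half of that block's premises are its parents.

**Lemma 3.** *There are distinct $a_1,\dots,a_m\in[k]$ such that:*

1. *no argument in $W_j$ owns block $a_j$;*
2. *for $j<m$, at most $r/4$ premises of block $a_j$ are parents of an owner of block $a_{j+1}$.*

*Proof.* An argument owns at most $4\kappa$ blocks. There are thus at most $4\kappa mh\le\kappa\eta k^2/2$ pairs of a block and an owner. Hence at least $k/2$ blocks have at most $\kappa\eta k$ owners each. We choose $a_m,a_{m-1},\dots,a_1$, in this order, among these blocks.

Condition 1 excludes at most $8\kappa\eta k$ choices for $a_j$. The owners of block $a_{j+1}$ have at most $2\kappa^2\eta kr$ parents in total, so condition 2 excludes at most $8\kappa^2\eta k$ choices. Distinctness excludes at most $k/8$. The total is at most $3k/8<k/2$. ∎

Fix a code for a permutation beginning with $a_1,\dots,a_m$. Set all other blocks to 0, and also set to 0 the premises counted in condition 2. Choose the remaining premises uniformly and independently.

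Write $\xi_j$ for the value of block $a_j$, which is uniform on a large subcube. Put $\xi_0=y_0$ and $y_j=F(\xi_j,y_{j-1})$. Let $\tau_j\in\mathcal T$ list the results of the evaluations in the first $j$ windows, so that $\tau_0$ is empty.

For $0\le j\le m$, let
$$\beta_j=\max_B\ \Pr\big[y_j\in B\big((\xi_i)_{i\ne j},\tau_j\big)\big],$$
where $B$ ranges over all functions whose values are subsets of $Y$ of size at most $w/2$. Clearly $\beta_0=1/2$. Lemma 4 shows that $\beta_j$ grows slowly.

**Lemma 4.** *For large $k$ and $1\le j\le m$, we have $\beta_j\le\beta_{j-1}+4\delta$.*

*Proof.* Let $B$ attain $\beta_j$. Fix all $\xi_i$ with $i\notin\{j-1,j\}$, and let $\beta$ be the conditional success probability of $B$. Write $\xi=\xi_{j-1}$ and $\zeta=\xi_j$. Then $y_{j-1}$ is a function $y(\xi)$, and $\tau_{j-1}$ is a function $\tau(\xi,\zeta)$. We will predict $y(\xi)$ from $\zeta$ and $\tau(\xi,\zeta)$ with success probability at least $\beta-4\delta$. Averaging over the fixed variables then proves the lemma.

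Let $\tau$ be a string of the same length as $\tau_{j-1}$. Say that $(\xi',\zeta)$ *fits* $\tau$ if every evaluation of a non-owner of block $a_j$ in the first $j-1$ windows returns the result listed in $\tau$. In this test, premises are read from $(\xi',\zeta)$ and the fixed values, and earlier results are read from $\tau$.

Suppose that $\tau=\tau(\xi,\zeta)$. Then
$$(\xi',\zeta)\text{ fits }\tau\iff\tau(\xi',\zeta)=\tau.\tag{2}$$
For $j=1$ there are no evaluations to check. For $j>1$, the owners of block $a_j$ read no free coordinate of $\xi$. Given the same earlier results, they behave identically on $\xi$ and $\xi'$. Induction along the run gives (2).

Put $M=\lceil|\mathcal T|w/\delta\rceil$. A list of $M$ values of $\xi$ defines a guesser $H$ as follows. On input $(\zeta,\tau,y)$, find the first $\xi'$ in the list such that $y(\xi')=y$ and $(\xi',\zeta)$ fits $\tau$. Continue the run on $(\xi',\zeta)$ from $\tau$ through $W_j$, obtaining a string $\tau'$, and return $B(\xi',\tau')$. Return $\emptyset$ if $\tau$ has the wrong length or no such $\xi'$ exists.

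This guesser is simple. By condition 1 of Lemma 3, it evaluates only non-owners of block $a_j$. For a fixed $\xi'$, each of these depends on at most $r/2$ bits of $\zeta$ and on at most $k^2$ derived arguments. A program can store the links and windows of $E$ and, for each listed $\xi'$, these restricted tables, the value $y(\xi')$ and the table $B(\xi',\cdot)$. Since $M=2^{O(k^3)}$, its length is $2^{r/2+O(k^3)}<2^{3r/4}$.

Now draw the list independently from the distribution of $\xi$. For a given $\zeta$, divide the values of $\xi$ into at most $|\mathcal T|w$ classes according to $(\tau(\xi,\zeta),y(\xi))$. If the classes have probabilities $p_i$, the list misses the class of $\xi$ with probability
$$\sum_ip_i(1-p_i)^M\le|\mathcal T|w/M\le\delta.$$
Otherwise, by (2), the guesser selects the first listed member of that class, which is uniform in the class. It succeeds exactly when $B$ succeeds on that member. Hence some fixed list satisfies
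$$\Pr\big[F(\zeta,y(\xi))\in H(\zeta,\tau(\xi,\zeta),y(\xi))\big]\ge\beta-\delta.$$

Put $B'(\zeta,\tau)=\{y:F(\zeta,y)\in H(\zeta,\tau,y)\}$ if $\zeta$ satisfies (1), and $B'(\zeta,\tau)=\emptyset$ otherwise. By Lemma 2, this set contains $y(\xi)$ with probability at least $\beta-2\delta$. Its size is at most $(1+2\delta)w/2$. Where it is too large, keep only the $w/2$ members that are most likely given $(\zeta,\tau)$. This retains a fraction at least $1-2\delta$ of the success probability, leaving at least $\beta-4\delta$. ∎

**Theorem 1.** *For every $\kappa\ge1$ there is $c>0$ such that the following holds for all large $n$. There is a combinational two-valued ADF $D$, with at most $n$ derived arguments and at most $n^5$ premises, such that every two-valued ADF that*

- *computes the same function as $D$,*
- *has in-degree at most $\kappa$ times that of $D$, and*
- *has component size at most $cn/\log n$*

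*has at least $cn^2/\log^2n$ derived arguments.*

*Proof.* Take $D=D_k$ for the largest $k$ with $k\ell+1\le n$, so that $k=\Theta(n/\log n)$. Suppose that an ADF $E$ as above computes the same function. Then $\tau_m$ determines the first bit of $y_m$, and so $\beta_m=1$. But Lemma 4 gives $\beta_m\le\frac12+4\delta m\le\frac34$.

Thus in-degree at most $2\kappa r$ and component size at most $h$ force more than $mh$ derived arguments. Both $m$ and $h$ are $\Theta(k)$. ∎

### 3.2 With Two Parents and Many Truth Values the Cost Is Quadratic

We now limit every argument to two parents and count all arguments. A replacement can then move the values of premises around freely, so a different obstacle is needed. We show that a window is too small to store the acceptance conditions that it may be asked to apply.

The possible orders of justification will be paths in a sparse graph. Lemma 5 supplies the graph.

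**Lemma 5.** *Let $k=100m$. There is a directed graph on $[k]$ with at most $200k$ edges and the following property. For all $B_1,\dots,B_m\subseteq[k]$ of size at most $m$, there is a path $a_1,\dots,a_m$ of distinct vertices with $a_j\notin B_j$ for every $j$.*

*Proof.* Give every vertex 200 edges with independent uniform endpoints, counted with multiplicity. Say that a vertex *leans on* a set $Z$ if at least 100 of its edges enter $Z$. If $|Z|\le2m$, then $m$ given vertices all lean on $Z$ with probability at most $(2^{200}50^{-100})^m=0.08^k$. There are at most $4^k$ choices of $Z$ and these vertices. So we can fix a graph in which
$$\text{fewer than }m\text{ vertices lean on any set of size at most }2m.\tag{3}$$

Put $B'_m=B_m$. For $j<m$, let $B'_j$ consist of $B_j$ and the vertices leaning on $B'_{j+1}$. By (3) and downward induction, $|B'_j|\le2m$.

Maintain a path $a_1,\dots,a_j$ with $a_i\notin B'_i$ and a set of discarded vertices, both initially empty. Let $Z$ be their union. If the path is empty, start it outside $B'_1\cup Z$. Otherwise extend it by an out-neighbour outside $B'_{j+1}\cup Z$, and if there is none, discard $a_j$. Stop when the path has $m$ vertices or $m$ vertices have been discarded.

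The set $Z$ only grows, and $|Z|\le2m$ throughout. In particular, a starting vertex is always available. When $a_j$ is discarded, more than 100 of its edges avoid $B'_{j+1}$, and all of these enter $Z$. Every discarded vertex therefore leans on the final $Z$. By (3), fewer than $m$ vertices are discarded, so the path reaches $m$ vertices. ∎

Call a path of $m$ distinct vertices in this graph a *route*. Let $|V|=q\ge2^{k^4}$, and identify $V$ with $\mathbb Z_q$. An *entry* is an element of $[k]\times V^2$. A *table* is a function $F$ from entries to $V$.

**Definition 7.** For a table $F$, the $V$-valued ADF $D_F$ has premises $p$ and $s_a,s'_a$ for $a\in[k]$. The value of $p$ names a route $P=(a_1,\dots,a_m)$ through a fixed surjection. The derived arguments are as follows.

- For each edge $(b,a)$, the argument $g_{ba}$ has parents $p$ and $z_b$. It equals $z_b$ if $(b,a)$ is an edge of $P$, and 0 otherwise.
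- For each vertex $a$, the argument $z_a$ equals $F(a,\ s_a+\sum_bg_{ba},\ s'_a)$.
- For each vertex $a$, the argument $g'_a$ has parents $p$ and $z_a$. It equals $z_a$ if $a=a_m$, and 0 otherwise.
- The claim equals $\sum_ag'_a$.

All sums are formed by further arguments that add two values each.

The ADF $D_F$ has in-degree two and at most $405k$ arguments. Once $p$ is decided, every $g_{ba}$ off the route is decided to be 0. The links among the remaining arguments are acyclic, so $D_F$ is combinational. Its claim has the value $y_m$, where
$$y_0=0,\qquad e_j=(a_j,\ y_{j-1}+s_{a_j},\ s'_{a_j}),\qquad y_j=F(e_j).\tag{4}$$

Fix one value of $p$ for each route $P$. Let $\Pr_P$ refer to the case with that value of $p$ and with independent uniform $s_a,s'_a$. Under $\Pr_P$, the entries $e_1,\dots,e_m$ are independent, and $e_j$ is uniform on $\{a_j\}\times V^2$.

Put $h=\lfloor m/16\rfloor$. For the next three lemmas, suppose that a $V$-valued ADF $E$ computes the same function as $D_F$ and has in-degree at most two, component size at most $h$, and at most $mh$ derived arguments. Its windows have size at most $m/8$, and its run has at most $k^3$ evaluations. We will deduce that $F$ has a short description.

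Put
$$\gamma=2^{-k},\qquad N=3k^{2k^3},\qquad \theta=\frac{\gamma}{2Nk^3},\qquad M=\frac{40N}{\gamma},\qquad \Lambda=\frac{k^{m+3}}{\theta}.$$
The numbers $N$, $M$ and $\Lambda$ are $2^{O(k^3\log k)}=q^{o(1)}$. Here and below, asymptotic notation refers to $k\to\infty$, uniformly in $q\ge2^{k^4}$.

**Definition 8.** A *cell* is a pair $(g,\alpha)$, where $g$ is a derived argument of $E$ and $\alpha\in(V\cup\{\mathbf u\})^{\mathit{par}(g)}$. Its *content* is $\hat\varphi_g(\alpha)$. Each evaluation in the run *probes* one cell.

- A cell is *heavy* for an entry $e$ if, for some route $P$ and some $j$ with $e\in\{a_j\}\times V^2$, it is probed with probability at least $\theta$ under $\Pr_P[\,\cdot\mid e_j=e]$.
- A cell is *popular* if it is heavy for more than $k\Lambda$ entries.
- A cell *marks* $e$ if it is heavy for $e$ and is not popular.

There are at most $k^2q^2$ cells. Since there are at most $k^m$ routes and $k^3$ probes per run, at most $\Lambda$ cells are heavy for a given entry. There are $kq^2$ entries, so at most $q^2$ cells are popular.

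For $1\le j\le m$, let $\mathcal A_j$ be the event that no cell marking $e_j$ is probed before window $W_j$. Then $\mathcal A_1$ always holds. Let $\mathcal A_{m+1}$ be the impossible event. The run *overtakes at $j$* if $\mathcal A_j$ holds and $\mathcal A_{j+1}$ fails. Every run overtakes at some $j\in[m]$.

Let $G_j$ be the set of entries $e$ for which some route $P$, with $e\in\{a_j\}\times V^2$, satisfies
$$\Pr\nolimits_P[\text{the run overtakes at }j\mid e_j=e]\ge\gamma.\tag{5}$$
Lemma 6 shows that one window has to deal with many entries.

**Lemma 6.** *There is a $j$ with $|G_j|\ge mq^2/2$.*

*Proof.* Suppose not. Let $B_j$ be the set of vertices $a$ for which more than half of $\{a\}\times V^2$ lies in $G_j$. Then $|B_j|\le m$, and Lemma 5 gives a route $P$ with $a_j\notin B_j$ for all $j$. By independence, with probability at least $2^{-m}$ we have $e_j\notin G_j$ for all $j$.

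For each $j$, the probability that $e_j\notin G_j$ and the run overtakes at $j$ is at most $\gamma$. Since every run overtakes somewhere, $2^{-m}\le m\gamma=m2^{-100m}$, a contradiction. ∎

Fix this $j$. For each $e\in G_j$, fix a route $P_e$ satisfying (5).

A *seed* is an assignment $\omega$ of values to all $s_a,s'_a$. For $e=(a,b,b')\in G_j$, let $x(\omega,e)$ be the case with route $P_e$ obtained from $\omega$ by resetting
$$s_a=b-y_{j-1},\qquad s'_a=b'.$$
Here $y_{j-1}$ is computed from $\omega$ and $P_e$ by (4), and it does not depend on the two reset values. In this case $e_j=e$. For a uniform seed, $x(\omega,e)$ has exactly the distribution $\Pr_{P_e}[\,\cdot\mid e_j=e]$.

Lemma 7 shows that a few cells can stand in for all the windows before $W_j$.

**Lemma 7.** *There are a list of $M$ seeds, a set $\mathcal S$ of at most $3q^2$ cells, and a set $G\subseteq G_j$ with $|G|\ge\frac25mq^2$ such that the following holds. For every $e\in G$ there is a listed seed $\omega$ for which the run on $x(\omega,e)$*

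1. *overtakes at $j$, and*
2. *probes, before $W_j$, only cells that are popular or lie in $\mathcal S$.*

*Proof.* Choose the seeds uniformly and independently. Independently of them, put each cell into $\mathcal S$ with probability $k^{-2}$.

Fix $e\in G_j$. For a seed $\omega$, let $T(\omega)$ be the set of non-popular cells probed before $W_j$ on $x(\omega,e)$. Go through the list, and *accept* $\omega$ if its run overtakes at $j$ and $T(\omega)$ is disjoint from the sets of all seeds accepted earlier.

For an accepted seed, $\mathcal A_j$ holds, so no cell of $T(\omega)$ is heavy for $e$. As long as fewer than $N$ seeds have been accepted, the next seed is therefore accepted with conditional probability at least
$$\gamma-Nk^3\theta=\gamma/2.$$
In an unending list, the expected time to $N$ acceptances would be at most $2N/\gamma$. By Markov's inequality, $N$ acceptances occur among the $M$ seeds with probability at least $19/20$.

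The $N$ accepted sets are disjoint. They are thus contained in $\mathcal S$ independently, each with probability at least $k^{-2k^3}$. None is contained in $\mathcal S$ with probability at most $\exp(-3)<1/20$. So $e$ lacks a suitable seed with probability at most $1/10$.

By Markov's inequality, more than a fifth of $G_j$ lacks a suitable seed with probability at most $1/2$. Likewise, $|\mathcal S|>3q^2$ with probability at most $1/3$. Choose an outcome in which neither happens, and let $G$ be the set of entries with a suitable seed. ∎

The values of $F$ on $G$ can now be recovered from these cells and the one window $W_j$.

**Lemma 8.** *For large $k$, the table $F$ can be recovered from a string of at most $(k-1)q^2\log q$ bits, by a procedure that does not depend on $F$ or $E$.*

*Proof.* The description has six parts. The cost of delimiting them and of rounding is negligible.

1. The links, claim and windows of $E$, the number $j$, and the list of seeds. For each listed seed and each route, the value $y_{j-1}$. For each listed seed, each $a\in[k]$ and each $b\in V$, the cells that mark the entry $(a,b,s'_a)$. There are at most $Mkq$ such entries, each marked by at most $\Lambda$ cells, so this part takes $q^{1+o(1)}$ bits.
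2. The names and contents of the popular cells and of the cells in $\mathcal S$. This takes $O(q^2\log q)$ bits.
3. The acceptance conditions of the arguments in $W_j$. Each has at most two parents, so this takes at most $\frac m8q^2\log q$ bits.
4. The set $G$, which takes $kq^2$ bits.
5. For each $e\in G$, the route $P_e$ and the index of a seed $\omega$ given by Lemma 7. If $j<m$, the run on $x(\omega,e)$ probes a cell $\sigma$ marking $e_{j+1}$ within the first $j$ windows, because $\mathcal A_{j+1}$ fails. We then add the position of this probe, and the index of $e_{j+1}$ among the entries of part 1 that $\sigma$ marks. The entry $e_{j+1}$ does occur in part 1, since its last coordinate comes from the seed. The index is at most $k\Lambda$, since $\sigma$ is not popular. This part takes $o(\log q)$ bits per entry.
6. The values of $F$ outside $G$, which take $(kq^2-|G|)\log q$ bits.

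To recover $F(e)$ for $e\in G$, build the case $x(\omega,e)$ from parts 1 and 5. Simulate its run before $W_j$ using part 2, and through $W_j$ using part 3. If $j=m$, the run is now complete and the claim has the value $y_m=F(e)$. If $j<m$, read off $\sigma$ and identify $e_{j+1}$ from parts 1 and 5. By (4), its middle coordinate minus $s_{a_{j+1}}$ is $F(e)$.

Since $k=100m$, the total length is at most
$$\Big(k-\frac{2m}{5}+\frac m8+o(m)\Big)q^2\log q.$$
For large $k$ this is below $(k-1)q^2\log q$. ∎

**Theorem 2.** *There is $c>0$ such that the following holds for all large $n$ and every finite $V$ with $|V|\ge2^{n^4}$. There is a combinational $V$-valued ADF $D$ of in-degree two, with at most $n$ arguments including its premises, such that every $V$-valued ADF that*

- *computes the same function as $D$,*
- *has in-degree at most two, and*
- *has component size at most $cn$*

*has at least $cn^2$ derived arguments. For such $V$, the worst-case size of an acyclic replacement at in-degree two is therefore $\Theta(n^2)$.*

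*Proof.* Put $m=\lfloor n/40500\rfloor$ and $k=100m$. Every $D_F$ then has at most $n$ arguments.

There are $q^{kq^2}$ tables, but fewer than $2q^{(k-1)q^2}$ strings of the length allowed in Lemma 8. Some table $F$ has no such description. Take $D=D_F$. Every ADF that computes its function with in-degree at most two and component size at most $h$ must have more than $mh$ derived arguments. Both $m$ and $h$ are $\Theta(n)$. Proposition 1 gives the matching upper bound. ∎

## 4 Conclusion

An ADF can have a total strongly admissible interpretation in every case and still depend on its cycles for its small size. The cycles let the order of justification follow the premises. Giving up this freedom can square the number of arguments for ADFs with two parents and sufficiently many truth values. For two-valued ADFs with many parents, it can nearly square the number of derived arguments if the in-degree grows by at most a constant factor. Read as statements about circuits, the theorems show that combinational feedback saves a polynomial factor in these two models.

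The case of two truth values together with bounded in-degree remains open. An ADF of that kind with $n$ arguments has a description of $O(n\log n)$ bits, from which its grounded interpretation can be computed in polynomial time. A lower bound of $n^{1+\varepsilon}$ on its acyclic replacements would therefore give a superlinear Boolean circuit lower bound for a problem in P.

Three further questions may be more accessible. Can the logarithmic loss in Theorem 1 be removed? Does Theorem 2 survive when the replacement may use three parents? Can the hard acceptance conditions be given explicitly, or by short formulas?
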